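# Parallel Assisted Learning With Arbitrary Local Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Parallel assisted learning (PAL) lets entities that hold different features of the same objects improve their private tasks by exchanging blended residuals. Its convergence theory requires local models that are linear in their parameters, and PAL can stall without this property. We modify the local update and remove the restriction. For arbitrary, possibly nonconvex and misspecified model classes, the training risk exceeds that of the centralized oracle by at most a geometrically decaying term. This requires exact local fits, a smooth and strongly convex risk, and a known bound on the collinearity of the entities' model spans. For two entities and the quadratic loss, we determine the best possible rate. If the spans have correlation at most $\rho<1$, the optimal asymptotic factor per fit is exactly $\rho^2$ among deterministic protocols that use the local learners as black boxes and combine their models linearly. For the quadratic loss with bounded labels and models and i.i.d. data, collinearity need only be bounded in the population. We then prove an out-of-sample oracle inequality with leading constant one, whose statistical error does not grow with the number of rounds.

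**Index Terms**—Assisted learning, linear convergence, lower bounds, nonconvex models, oracle inequality.

## I. INTRODUCTION

Organizations that observe different aspects of one population can often predict better together than alone, but cannot pool their records. Wang et al. [1] proposed Parallel Assisted Learning (PAL) for this situation. Two entities blend their tasks, take turns fitting the current residual, and decode their own predictions at the end. The main theorem of [1] states that these predictions converge R-linearly to those of a centralized oracle.

Much of the appeal of PAL is that each entity may choose its own learner. The theorem, however, assumes that the sum of two local models is again a local model. This turns PAL into block coordinate descent on a convex function. It covers linear bases, but excludes settings such as the following.

*Example 1:* A hospital fits regression trees of limited depth to laboratory results, and an insurer fits a neural network of fixed size to claims. Neither class is closed under addition.

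*Example 2:* Two laboratories each fit a sparse linear model to thousands of measurements. The classes are nonconvex, and the pooled risk is not strongly convex in the coefficients when variables outnumber subjects.

The obstacle is real, since PAL can stop at a suboptimal predictor even on noiseless data (Section III). This raises a question. *Can entities with arbitrary models reach the oracle at a linear rate, and what is the best such rate?*

We answer it with Relaxed PAL. An entity fits a magnified residual around its current model and then moves only part of the way toward the result. The message pattern, blending, and decoding are those of PAL.

### A. Contributions

We establish three results, all for exact local fits.

- First, we extend linear convergence to arbitrary model classes and any number of entities (Theorem 1). The risk must be smooth and strongly convex in the fitted values, and the model spans must not be collinear. The classes need not be linear, convex, or well specified.
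- Second, for two entities and the quadratic loss, we attain every factor above $\rho^2$ per fit, where $\rho<1$ bounds the correlation between the spans (Theorem 2). No deterministic black-box protocol that combines fitted models linearly can beat $\rho^2$ (Theorem 3). This is also the rate of the original PAL on linear models.
- Third, for the quadratic loss with bounded labels and models and i.i.d. data, we give a finite-sample guarantee under a population version of the collinearity condition (Theorem 4). It applies to bounded versions of both examples above. Logarithmically many rounds reach the statistical error term.

### B. Related Work

Geometric convergence of assisted learning is known for linear regression [2], for convex losses of linear predictors [1], [3], and for high-dimensional linear regression [4]. These results rely on convexity in the parameters, as do rates for cyclic block descent such as [9]. For linear models and the quadratic loss, PAL is the method of alternating projections, whose exact rate is classical [10] and can be accelerated [11].

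Gradient assisted learning [5] permits general learners and has an asymptotic guarantee. Collaborative prediction [6] and networked aggregation [7] also treat nonlinear classes, with errors that decay polynomially in the number of rounds or the network depth. Optimal polynomial rates for networked linear regression are given in [8]. Those works do not assume our collinearity condition. We show that this condition yields a geometric rate for every model class.

Our tools have several sources. Fitting within a convex combination of the old predictor and a new model is the relaxed greedy step of [12], [13], where a vanishing step size gives a polynomial rate. A long proximal step followed by averaging gives linear convergence in the Frank–Wolfe variant of [14] and the weak proximal method of [15]. The proof of Theorem 1 adapts that argument to sequential fits. Projected gradient methods on general nonconvex sets have been analyzed under a small restricted condition number [16], and large condition numbers can be handled for sparse or low-rank models by enlarging the model [17]. Mixing predictors to obtain leading constant one comes from aggregation theory [18], [19]. Our lower bound uses the resisting-oracle method of [20]. To our knowledge, the exact rate in Theorems 2 and 3 and the guarantee in Theorem 4 are new.

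Section II presents the protocol and its theory. Section III gives worked examples, and Section IV concludes. Proofs are in the appendices.

## II. GENERAL DESCRIPTION OF RELAXED PAL

### A. Notation

There are $m\ge2$ entities and $n$ collated observations. Entity $i$ observes the features $x_i$. When $m=2$, we call the entities A and B and use subscripts $a,b$. We write $\mathbb E_n$ for the sample average, $\langle g,h\rangle=\mathbb E_n(gh)$, and $\|h\|^2=\langle h,h\rangle$. A sequence converges R-linearly if its distance to the limit is at most $C\beta^k$ for some $C>0$ and $\beta\in(0,1)$.

The model class $\mathcal F_i$ is any nonempty set of functions of $x_i$. Let $\mathcal H_i$ be the linear span of $\mathcal F_i$ and entity $i$'s initial model, and put $\mathcal H=\sum_i\mathcal H_i$.

### B. Problem Formulation

We recall the blending of [1]. Entities A and B fit local models $h_a,h_b$ to their labels $y_a,y_b$ and choose $\tau_a\in[-1,0)$ and $\tau_b\in(0,1]$. They run one training procedure for each of the labels

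$$\tilde y_a=y_a+\tau_by_b,\qquad \tilde y_b=\tau_ay_a+y_b .$$

In the first procedure, A sends $y_a-h_a$ and B adds $\tau_b(y_b-h_b)$. The sum is the residual of $\tilde y_a$ under the initial models $g_a=h_a$ and $g_b=\tau_bh_b$. The second procedure is symmetric. From predictions $\hat u_a,\hat u_b$ of the blended labels, the entities decode

$$\hat y_a=\frac{\hat u_a-\tau_b\hat u_b}{1-\tau_a\tau_b},\qquad \hat y_b=\frac{\hat u_b-\tau_a\hat u_a}{1-\tau_a\tau_b}.\tag{1}$$

It therefore suffices to study one procedure, with label $\tilde y$. For a loss $s\ge0$, define the risk and the centralized oracle risk by

$$R(u)=\mathbb E_n\,s(\tilde y-u),\qquad R^*=\inf_{f_i\in\mathcal F_i}R\Big(\sum_{i=1}^m f_i\Big).\tag{2}$$

This is the benchmark of [1, Eq. (4)], now with unrestricted classes.

### C. The Relaxed Protocol

---

**Algorithm 1: Relaxed PAL (one procedure).**

**Input:** Parameters $\gamma\in(0,1)$ and $\omega\in\{1/2,1\}$, initial models $g_i$, and the residual $r=\tilde y-\sum_i g_i$.

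**Stage I: Training.** In each round, the entities act once in a fixed order. On receiving $r$, entity $i$ does the following.

1. Fit
$$f\in\arg\min_{f'\in\mathcal F_i}\ \mathbb E_n\,s\big(r-\gamma(f'-g_i)\big).\tag{3}$$
2. Set $d=\omega\gamma(f-g_i)$ and replace $g_i$ by $g_i+d$.
3. Send the residual $r-d$ to the next entity.

**Stage II: Prediction.** Evaluate $u=\sum_i g_i$ at the future object. For two entities, decode the two procedures by (1).

---

We assume that the minimum in (3) is attained. Any minimizer may be used.

*Remark 1 (Relation to PAL):* If $\mathcal F_i$ is a linear space containing $g_i$, then $\gamma(\mathcal F_i-g_i)=\mathcal F_i$. In that case Algorithm 1 with $\omega=1$ is exactly PAL, whatever the value of $\gamma$.

*Remark 2 (Local computation):* For $s(z)=z^2$, step (3) is an ordinary least-squares fit to the label $g_i+r/\gamma$. The magnification lets a model be selected even if it is useful only together with a partner's model. The averaging makes such a selection safe. Each $g_i$ is a convex combination of the initial and fitted models, so it may lie outside $\mathcal F_i$, and the risk may fall below $R^*$.

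### D. Theoretical Justification

*Assumption 1:* On $\mathcal H$, the risk $R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient with respect to $\|\cdot\|$, where $0<\mu\le L$.

*Assumption 2:* For some $\lambda\in(0,1]$, we have $\|\sum_i h_i\|^2\ge\lambda\sum_i\|h_i\|^2$ for all $h_i\in\mathcal H_i$.

Assumption 1 holds when $\mu\le s''\le L$. For two entities, Assumption 2 is equivalent to

$$|\langle h_a,h_b\rangle|\le\rho\,\|h_a\|\,\|h_b\|\quad\text{for all }h_a\in\mathcal H_a,\ h_b\in\mathcal H_b,\qquad \rho=1-\lambda.\tag{4}$$

For the linear models of [1], the strong convexity assumed there makes the map from parameters to fitted values injective, so suitable $\mu$ and $\lambda$ exist. A Lipschitz gradient is not listed in [1], but Section III-B shows that continuous differentiability alone does not give a linear rate.

Let $u^{(k)}$ denote $\sum_i g_i$ after $k$ rounds.

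**Theorem 1:** Under Assumptions 1 and 2, run Algorithm 1 with $\omega=1/2$ and $0<\gamma\le\lambda\mu^2/(mL)^2$. For arbitrary classes $\mathcal F_i$ and all $k\ge0$,

$$R(u^{(k)})-R^*\le(1-\gamma/2)^k\big(R(u^{(0)})-R^*\big).$$

We call the classes *adequate* if some $u^*=\sum_i f_i^*$ with $f_i^*\in\mathcal F_i$ minimizes $R$ over $\mathcal H$.

**Corollary 1:** Let $m=2$, and let both procedures satisfy the conditions of Theorem 1 with adequate classes. Fix a future object $x^{\mathrm f}$ such that $|h(x_i^{\mathrm f})|\le C\|h\|$ for some $C$ and all $h\in\mathcal H_i$. Then the decoded predictions at $x^{\mathrm f}$ converge R-linearly to the decoded oracle predictions.

Adequacy and the bound at $x^{\mathrm f}$ are automatic in the linear setting of [1]. Corollary 1 thus gives the conclusion of [1, Theorem 1] for the relaxed protocol on a larger family of models.

We do not claim that the rate in Theorem 1 is optimal. For two entities and the quadratic loss, a different analysis gives the optimal one. We count local fits, of which there are two per round.

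**Theorem 2:** Let $m=2$ and $s(z)=z^2$, and assume (4) with $\rho<1$.

(i) Suppose that the classes are adequate. For $t\in(\rho^2,1)$, run Algorithm 1 with $\omega=1$ and $\gamma=1-t$. Its predictor $\hat u$ after $K$ fits satisfies

$$R(\hat u)-R^*\le\frac{1-\rho^2}{t-\rho^2}\;t^K\big(R(u^{(0)})-R^*\big).$$

(ii) Let the classes be arbitrary. For every $\theta\in(\rho^2,1)$ and every $K$, the two-phase schedule of Algorithm 1 in Appendix B uses at most $K$ fits and returns $\hat u$ with

$$R(\hat u)-R^*\le C\,\theta^K R(u^{(0)}),$$

where $C$ depends only on $\rho$ and $\theta$.

For the converse, consider a deterministic *black-box protocol* that knows $\rho$ and $\tilde y$. In each step it submits at most $q$ label vectors, each to either entity. The labels may depend arbitrarily on everything returned in earlier steps. For each label, the entity returns the fitted values of a least-squares fit in its class, with ties resolved lexicographically. The output is any linear combination of the fitted models. The protocols of Theorem 2, started at zero, are of this type with $q=1$.

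**Theorem 3:** Let $\rho\in(0,1)$, $K,q\ge1$, and $n\ge(q+2)K+2$. For every deterministic black-box protocol with $K$ steps, there are a label $\tilde y\ne0$ and finite classes satisfying (4) such that, under the quadratic loss, $R^*=0$ and

$$R(\hat u)\ge\rho^{2K}R(0).$$

*Remark 3 (The exact rate):* Fix $\rho\in(0,1)$. By Theorems 2 and 3, the worst-case number of fits that the best such protocol needs to ensure $R(\hat u)-R^*\le\epsilon R(0)$ is

$$(1+o(1))\,\frac{\log(1/\epsilon)}{2\log(1/\rho)}\qquad(\epsilon\to0).$$

The coefficient of $\log(1/\epsilon)$ has order $(1-\rho)^{-1}$ for $\rho$ near one. For linear classes, acceleration reduces it to order $(1-\rho)^{-1/2}$ [11]. Theorem 3 rules out that gain for general classes.

### E. Out-of-Sample Performance

A rich class may span all of $\mathbb R^n$ on the sample, and then Assumption 2 fails. The next result needs that assumption only in the population.

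*Assumption 3:* The observations are i.i.d., $|\tilde y|\le M$, and $|f|\le M$ for all $f\in\mathcal F_i$. Each $\mathcal F_i$ contains the initial model $g_i$ and an $\varepsilon$-net in supremum norm of size at most $N$.

*Assumption 4:* For some $\lambda\in(0,1]$, we have $\operatorname{Var}(\sum_i h_i)\ge\lambda\sum_i\operatorname{Var}(h_i)$ for all $h_i\in\mathcal H_i$.

For two entities, Assumption 4 holds with $\lambda=1-\rho$ *for all model classes* whenever the maximal correlation between $x_a$ and $x_b$ is at most $\rho<1$.

Here we use the quadratic loss with a free intercept. That is, (3) minimizes the sample variance of $r-\gamma(f'-g_i)$, and the predictor is $\hat u=u+\mathbb E_n(\tilde y-u)$. Below, $\mathbb E$ averages over a fresh observation. For $\alpha\in(0,1)$, put

$$\delta^2=\frac{M^2\log(mN/\alpha)}{n}+M\varepsilon .$$

**Theorem 4:** Under Assumptions 3 and 4, the following hold with probability at least $1-\alpha$, simultaneously for all $k$ and $K$.

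(i) With $\omega=1/2$ and $0<\gamma\le\lambda/m^2$, the predictor after $k$ rounds satisfies

$$\mathbb E(\tilde y-\hat u)^2\le\inf_{c\in\mathbb R,\,f_i\in\mathcal F_i}\mathbb E\Big(\tilde y-c-\sum_i f_i\Big)^2+(m+1)^2M^2(1-\gamma/2)^k+\frac{Cm^3\delta^2}{\gamma},$$

where $C$ is an absolute constant.

(ii) Let $m=2$ and $\rho=1-\lambda$, and suppose that $\mathbb E(\tilde y\mid x)=c+f_a^*+f_b^*$ with $f_i^*\in\mathcal F_i$. With $\omega=1$, $\gamma=1-t$, and $t\in(\rho^2,1)$, the predictor after $K$ fits satisfies

$$\mathbb E\big(\hat u-\mathbb E(\tilde y\mid x)\big)^2\le C_{\rho,t}\,(M^2t^K+\delta^2).$$

*Remark 4 (The private tasks):* Suppose that each $\mathbb E(y_j\mid x)$ is additive, with components in bounded classes $\mathcal G_a,\mathcal G_b$ that contain zero. Use $\mathcal F_i=\mathcal G_i+\tau_b\mathcal G_i$ for $\tilde y_a$ and $\mathcal F_i=\tau_a\mathcal G_i+\mathcal G_i$ for $\tilde y_b$. Both procedures are then well specified as part (ii) requires. Since $1-\tau_a\tau_b\ge1$, each decoded predictor has root mean squared error at most twice the larger of the two blended errors. This gives a rate for the private tasks, whereas [1, Theorem 2] states consistency for linear parameterizations.

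*Remark 5 (Inexact fits):* If each fit misses the minimum in (3) by at most $\eta$, inequality (6) below shows that the bounds in Theorems 1 and 4(i) increase by at most $m\eta/\gamma$.

## III. WORKED EXAMPLES

### A. PAL Can Stall on Nonlinear Classes

Let $\phi_a,\phi_b$ be unit vectors with $\langle\phi_a,\phi_b\rangle=-\rho$, where $1/2<\rho<1$. Take $\mathcal F_i=\{0,\phi_i\}$, $y_a=\phi_a+\phi_b$, $y_b=0$, and the quadratic loss. Then $\tilde y_a=y_a$, $R^*=0$, and

$$\|y_a-\gamma\phi_i\|^2-\|y_a\|^2=\gamma\big(\gamma-2(1-\rho)\big).$$

Setting $\gamma=1$ shows that every fit of the original PAL for this label returns zero, so its risk stays at $2(1-\rho)$. Algorithm 1 with $\omega=1$ also stalls if $\gamma>2(1-\rho)$, but it converges for every $\gamma<1-\rho^2$ by Theorem 2(i). The ratio of these two thresholds tends to one as $\rho\to1$.

### B. Continuous Differentiability Is Not Enough

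Take $s(z)=z^2+|z|^{3/2}$ and linear models with feature columns $x_a=(1,1,-1)$ and $x_b=(1,-1,1)$. Let $y_b=0$ and $y_a=(0,1,1)+\epsilon x_b$ for a small $\epsilon>0$. For coefficients $\theta_a,\theta_b$, put $p=\theta_a+\theta_b-\epsilon$ and $v=\theta_a-\theta_b+\epsilon$. Then

$$3R=s(p)+\varphi(v),\qquad \varphi(v)=s(1-v)+s(1+v).$$

This risk is continuously differentiable and strongly convex. The iterates of the original PAL stay near its minimizer $p=v=0$, where $\varphi$ is smooth.

After each fit, $|s'(p)|=|\varphi'(v)|$, so $|p|\le Cv^2$. In particular, $v\neq0$ after A's initial fit, because $\theta_b\ne\epsilon$. A fit changes $p$ and $v$ by equal absolute amounts, so consecutive values satisfy $|v'-v|\le C(v^2+v'^2)$. Hence $v$ never vanishes, and $v\to0$ forces $v'/v\to1$. The prediction error at the features $(1,-1)$ equals $v$ and so does not decay R-linearly. As (1) is invertible, the same holds for at least one decoded prediction.

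### C. Regression Trees

Let two entities use trees of depth $D$ with leaf values in $[-M,M]$. Suppose that each split uses one of $p$ features and one of $G$ fixed thresholds. With $\varepsilon=M/n$, we may take $\log N\le2^D\log(pG(n+1))$.

Assume i.i.d. data, $|\tilde y|\le M$, and maximal correlation at most $\rho<1$. Apply Theorem 4(i) with $\gamma=(1-\rho)/4$. After $O((1-\rho)^{-1}\log n)$ rounds, the excess risk over the best sum of two such trees is

$$O\!\left(\frac{M^2\,\big(2^D\log(pGn)+\log(1/\alpha)\big)}{(1-\rho)\,n}\right)$$

with probability at least $1-\alpha$. The regression function need not be additive or tree-shaped.

## IV. CONCLUSION

Under a collinearity bound, a relaxed local update gives PAL a linear rate for arbitrary model classes and smooth, strongly convex risks. For two entities and the quadratic loss, the optimal asymptotic factor among deterministic black-box protocols is $\rho^2$ per fit. Open problems include adapting to an unknown $\rho$, extending the lower bound to randomized protocols, and finding the exact rate for more entities or other losses.

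## APPENDIX A
## PROOF OF THEOREM 1 AND COROLLARY 1

*Proof:* Fix any $f_i^*\in\mathcal F_i$ and put $u^*=\sum_i f_i^*$. Consider one round, with the entities numbered in their order of action. Let $w_i=g_i-f_i^*$ at the start of the round, and let $d_i$ be entity $i$'s update. Let $v_0$ be the initial sum of models and $v_i=v_{i-1}+d_i$. Write

$$E=R(v_0)-R(u^*),\quad E'=R(v_m)-R(u^*),\quad W^2=\sum_i\|w_i\|^2,\quad \Delta^2=\sum_i\|d_i\|^2 .$$

Comparing the fit in (3) with $f_i^*$ gives

$$R(v_{i-1}+2d_i)\le R(v_{i-1}-\gamma w_i)+\eta_i\tag{5}$$

with $\eta_i=0$. We carry general $\eta_i\ge0$ for later use.

Strong convexity gives $R(v_i)\le\frac12R(v_{i-1})+\frac12R(v_{i-1}+2d_i)-\frac\mu2\|d_i\|^2$. By (5) and smoothness,

$$R(v_i)\le R(v_{i-1})-\frac\gamma2\langle\nabla R(v_{i-1}),w_i\rangle+\frac{L\gamma^2}{4}\|w_i\|^2-\frac\mu2\|d_i\|^2+\frac{\eta_i}2 .$$

We sum over $i$ and replace each $\nabla R(v_{i-1})$ by $\nabla R(v_0)$. The replacement costs at most

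$$\frac{\gamma L}{2}\sum_{j<i}\|w_i\|\|d_j\|\le\frac{\gamma L}{2}\sqrt{\frac{m(m-1)}2}\,W\Delta\le\frac\mu4\Delta^2+\frac{\gamma^2L^2m(m-1)}{8\mu}W^2 .$$

Since $L\ge\mu$ and $m\ge2$, the terms in $\gamma^2W^2$ total at most $\gamma^2L^2m^2W^2/(8\mu)\le\gamma\mu\lambda W^2/8$. Also, $\sum_i w_i=v_0-u^*$, so Assumptions 1 and 2 give

$$\langle\nabla R(v_0),v_0-u^*\rangle\ge E+\frac{\mu\lambda}2W^2 .$$

Combining these bounds,

$$E'\le\Big(1-\frac\gamma2\Big)E-\frac{\gamma\mu\lambda}{8}W^2-\frac\mu4\Delta^2+\frac12\sum_i\eta_i .\tag{6}$$

With $\eta_i=0$ and $\beta=1-\gamma/2$, iteration gives $R(u^{(k)})\le\beta^kR(u^{(0)})+(1-\beta^k)R(u^*)$. Taking the infimum over $u^*$ proves Theorem 1.

If $u^*$ minimizes $R$ over $\mathcal H$, then $\frac{\mu\lambda}2\sum_i\|g_i-f_i^*\|^2\le R(u^{(k)})-R^*$. Thus $g_i(x_i^{\mathrm f})\to f_i^*(x_i^{\mathrm f})$ R-linearly in each procedure. The decoding (1) is linear, which proves Corollary 1. ∎

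## APPENDIX B
## PROOF OF THEOREM 2

*Proof:* The key step is to replace the risk by an asymmetric quadratic potential.

Fix $f_a^*\in\mathcal F_a$ and $f_b^*\in\mathcal F_b$. Put $u^*=f_a^*+f_b^*$, $\xi=\tilde y-u^*$, and $\ell(w)=-2\langle\xi,w\rangle$. Then

$$E(w):=R(u^*+w)-R(u^*)=\|w\|^2+\ell(w).$$

Run Algorithm 1 with $\omega=1$ and $\gamma=1-t$. If entity $i$ makes the $j$th fit $f$, put $e_j=f-f_i^*$, and let $w_j=g_i-f_i^*$ after the update. Let $w_{-1}$ and $w_0$ be the initial errors of the entities acting first and second. Then $w_j=tw_{j-2}+\gamma e_j$. Define

$$Q_j=\|w_j\|^2+2\langle w_j,w_{j-1}\rangle+t\|w_{j-1}\|^2 .$$

Consecutive errors belong to different entities. Hence (4) gives

$$Q_j\ge(t-\rho^2)\|w_{j-1}\|^2,\qquad Q_j\ge c\big(\|w_j\|^2+\|w_{j-1}\|^2\big),\qquad c=\frac{t-\rho^2}2 .\tag{7}$$

The first bound follows by completing the square. The second holds because the matrix $\left(\begin{smallmatrix}1&-\rho\\-\rho&t\end{smallmatrix}\right)$ has determinant $t-\rho^2$ and trace at most two. We also have $Q_0\le\|u^{(0)}-u^*\|^2$.

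Comparing the $j$th fit with $f_i^*$ gives

$$\|\xi-w_{j-1}-w_j\|^2\le\|\xi-w_{j-1}-tw_{j-2}\|^2 .$$

Expand both sides, cancel the common terms, and add $t\|w_{j-1}\|^2$. The result is

$$Q_j+\gamma\,\ell(e_j)\le t\,Q_{j-1}.\tag{8}$$

*Part (i).* Choose $u^*$ to minimize $R$ over $\mathcal H$. Then $\ell$ vanishes on $\mathcal H$, so $Q_K\le t^KQ_0\le t^K(R(u^{(0)})-R^*)$. By (7),

$$\|w_K+w_{K-1}\|^2=Q_K+(1-t)\|w_{K-1}\|^2\le\frac{1-\rho^2}{t-\rho^2}\,Q_K .\tag{9}$$

The left side equals $R(\hat u)-R^*$.

*Part (ii): the schedule.* Take $t=(\rho^2+\theta)/2$, with $\gamma$ and $c$ as above. Define

$$c_1=\frac{(\theta-t)c\gamma}{8},\qquad \zeta=\frac{c_1}4,\qquad \beta=1-\frac{1-\rho}8,\qquad \nu=\frac{(1-\rho)^2}{32}.$$

Let $T$ be the least positive integer with $\sigma:=\beta^T(1+2/\nu)\le c_1^2/8$, and put $J=K-2T-2$. If $J<2$, return $u^{(0)}$, for which the claim holds with $C=\theta^{-2T-4}$. Otherwise define

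$$p_j=\theta^{J-j}\quad(1\le j<J),\qquad p_J=\sum_{l=1}^{J-1}(-1)^{l-1}\theta^l\in(0,\theta].$$

The weights with odd and even indices have the same sum $P\ge\theta$, and $p_{j+1}\le p_j/\theta$. The schedule is as follows.

1. Make $J$ fits with $\omega=1$ and $\gamma=1-t$. Each entity then replaces its model by the average of its own fitted models, with weights $p_j/P$.
2. From these models, run $T+1$ rounds with $\omega=1/2$ and step parameter $(1-\rho)/4$. Denote the successive sums of models by $v_0,\dots,v_{T+1}$.
3. Return whichever of $u^{(0)}$, $v_{T+1}$, and $(1-\zeta)v_T+\zeta v_0$ has the smallest risk.

The schedule does not depend on $u^*$, so it suffices to bound $R(\hat u)-R(u^*)$ for each $u^*$. We may assume $R(u^*)\le R(u^{(0)})$, which gives $Q_0\le4R(u^{(0)})$.

*The first phase.* Put $z=v_0-u^*=P^{-1}\sum_jp_je_j$ and $S=\sum_{j=1}^Jp_jQ_j$. Summing (8) with weights $p_j$ gives

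$$\gamma P\,\ell(z)+(1-t/\theta)\,S\le\theta^JQ_0 .$$

By (7), $\gamma^2\|e_j\|^2\le2\|w_j\|^2+2\|w_{j-2}\|^2\le2(Q_j+Q_{j-1})/c$. As $\sum_jp_j=2P$, the Cauchy–Schwarz inequality yields

$$P\|z\|^2\le2\sum_jp_j\|e_j\|^2\le\frac{8}{c\gamma^2\theta}\big(S+\theta^JQ_0\big).$$

Eliminating $S$ and using $P\ge\theta$, we obtain

$$\ell(z)+c_1\|z\|^2\le2\theta^{J-1}Q_0/\gamma .\tag{10}$$

*The second phase.* Put $z_l=v_l-u^*$, so that $z_0=z$. Apply (6) with $\mu=L=2$ and $W^2\ge\|z_l\|^2/2$ to get

$$E(z_{l+1})+\nu\|z_l\|^2\le\beta E(z_l).$$

If $E(z_{T+1})\le0$, the candidate $v_{T+1}$ proves the claim. Otherwise every $E(z_l)$ is positive, and

$$\ell(z_T)\le E(z_T)\le\beta^TE(z),\qquad\|z_T\|^2\le\beta^TE(z)/\nu .$$

The third candidate then satisfies

$$\begin{aligned}E\big((1-\zeta)z_T+\zeta z\big)&\le(1-\zeta)\ell(z_T)+2\|z_T\|^2+\zeta\ell(z)+2\zeta^2\|z\|^2\\&\le\sigma E(z)+\zeta\ell(z)+2\zeta^2\|z\|^2\\&\le(\zeta+\sigma)\big(\ell(z)+c_1\|z\|^2\big).\end{aligned}$$

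The last step uses $\sigma+2\zeta^2\le c_1^2/4=c_1\zeta$. Since $\zeta+\sigma\le1$, inequality (10) bounds the right side by $8\theta^{K-2T-3}R(u^{(0)})/\gamma$. ∎

## APPENDIX C
## PROOF OF THEOREM 3

*Proof:* We hide each true component behind a sequence of decoy models, of which each step can reveal only one more.

*Step 1: a matrix inequality.* Let $\Gamma=[\rho^{|i-j|}]_{0\le i,j\le K}$, $D_0=\operatorname{diag}(1-\rho,1,\dots,1)$, and $\chi=(1+\rho)/(1-\rho)$. The inverse of $\Gamma$ is tridiagonal, with

$$(1-\rho^2)\,x^{\mathsf T}\Gamma^{-1}x=x_0^2+x_K^2+(1+\rho^2)\sum_{0<j<K}x_j^2-2\rho\sum_{j=1}^Kx_{j-1}x_j .$$

The right side is at most $(1+\rho)^2\sum_jx_j^2$, so $\Gamma^{-1}\preceq\chi D_0^{-1}$. The same formula gives, for $x\neq0$,

$$(1-\rho^2)\,x^{\mathsf T}\big(\Gamma^{-1}-\chi^{-1}D_0^{-1}\big)x=\rho\sum_{j=1}^K(x_j-x_{j-1})^2+\rho(1-\rho)x_K^2>0 .$$

Thus $\chi^{-1}D_0\preceq\Gamma\prec\chi D_0$. Choose $c<1$ so close to one that $D=cD_0$ satisfies $\chi^{-1}D\preceq\Gamma\preceq\chi D$. Equivalently,

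$$-\rho(D+\Gamma)\preceq D-\Gamma\preceq\rho(D+\Gamma).\tag{11}$$

*Step 2: the classes.* Take mutually orthogonal vectors $e_0,\dots,e_K,v_1,\dots,v_{K+1}$ in $\mathbb R^n$ with $\|e_j\|^2=D_{jj}$ and $\|v_j\|=1$. Their directions are chosen in Step 3. Define

$$z_K=v_{K+1},\qquad z_{j-1}=\sqrt{1-\rho^2}\,v_j+\rho z_j\quad(1\le j\le K).$$

The vectors $z_j$ have Gram matrix $\Gamma$. Give A the feature columns $e_j+z_j$ and B the columns $e_j-z_j$, for $0\le j\le K$. Each family has Gram matrix $D+\Gamma$, and the cross Gram matrix is $D-\Gamma$. By (11), their spans satisfy (4).

Define

$$a^*=e_0+z_0,\quad b^*=e_0-z_0,\quad a_j=a^*-\rho^j(e_j+z_j),\quad b_j=b^*-\rho^j(e_j-z_j).$$

Let $\mathcal F_a=\{a_0,\dots,a_K,a^*\}$ and $\mathcal F_b=\{b_0,\dots,b_K,b^*\}$, and note that $a_0=b_0=0$. Take $\tilde y=a^*+b^*=2e_0$, so that $R^*=0$. For $j\ge1$,

$$a_j=e_0-\rho^je_j+\sqrt{1-\rho^2}\sum_{l=1}^j\rho^{l-1}v_l,\qquad\|a_j\|^2=\|a^*\|^2-(1-c)\rho^{2j}.\tag{12}$$

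The same formulas hold for $b_j$, with the sign of the sum reversed.

*Step 3: answering the protocol.* Fix $e_0$ at the start. After the labels of step $j$ are submitted, choose $e_j$ and $v_j$ orthogonal to each other, to all earlier chosen vectors, and to all labels submitted so far. Choose $v_{K+1}$ in the same way at the end. The bound on $n$ leaves room for these choices.

Let $y'$ be a label submitted to A in step $j$. It is orthogonal to all $e_l$ and $v_l$ with $l\ge j$. Therefore it has the same inner product with each of $a_j,\dots,a_K,a^*$. By (12), $a_j$ has strictly the smallest norm among these, so it is strictly the closest to $y'$.

Every least-squares fit to $y'$ thus lies in $\{a_0,\dots,a_j\}$. These vectors are already determined, and later choices do not change the answer. The same reasoning applies to B. Because the protocol is deterministic, running it on the completed instance reproduces this transcript.

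*Step 4: the error.* The output $\hat u$ lies in the span of the $a_j$ and $b_j$ with $j\le K$. The vector

$$\psi=\sum_{j=0}^K\rho^{-j}\,\frac{e_j}{\|e_j\|^2}$$

is orthogonal to this span, and $\langle\psi,\tilde y\rangle=2$. Hence $\|\tilde y-\hat u\|^2\ge4/\|\psi\|^2$. Dividing by $R(0)=4\|e_0\|^2$ gives

$$\frac{R(\hat u)}{R(0)}\ge\Big(1+(1-\rho)\sum_{j=1}^K\rho^{-2j}\Big)^{-1}=\frac{(1+\rho)\rho^{2K}}{1+\rho^{2K+1}}\ge\rho^{2K}.\qquad∎$$

## APPENDIX D
## PROOF OF THEOREM 4

*Proof:* In this appendix, $\langle\cdot,\cdot\rangle$ is the population covariance, $\|\cdot\|$ is the standard deviation, and $R(u)=\operatorname{Var}(\tilde y-u)$. The derivations of (6)–(9) remain valid for this semi-inner product, with $\mu=L=2$. We write $\langle\cdot,\cdot\rangle_n$ for the sample covariance and $C$ for absolute constants.

We may assume $\delta\le M$, since otherwise both claims follow from $|\hat u|\le(2m+1)M$. Then $\varepsilon\le\delta$.

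*Step 1: a uniform event.* Let $\mathcal A=\{\tilde y\}\cup\bigcup_i\mathcal F_i$. We claim that, with probability at least $1-\alpha$,

$$|\langle e,h\rangle_n-\langle e,h\rangle|\le C(\delta\|e\|+\delta^2),\qquad|(\mathbb E_n-\mathbb E)h|\le C\delta\tag{13}$$

for all $i$, all $e\in\mathcal F_i-\mathcal F_i$, and all $h\in\mathcal A$.

Bernstein's inequality [21] states that if $|Z-\mathbb EZ|\le b$, then

$$|(\mathbb E_n-\mathbb E)Z|\le\sqrt{2\operatorname{Var}(Z)\,z/n}+bz/n$$

with probability at least $1-2\exp(-z)$. Let $\bar e,\bar h$ be the population-centered versions of $e,h$, so that $|\bar e|\le4M$ and $|\bar h|\le2M$. Then

$$|\langle e,h\rangle_n-\langle e,h\rangle|\le|(\mathbb E_n-\mathbb E)(\bar e\bar h)|+2M|\mathbb E_n\bar e|,\qquad\operatorname{Var}(\bar e\bar h)\le4M^2\|e\|^2 .$$

Apply Bernstein's inequality to $\bar e\bar h$, $\bar e$, and $h$, with all class members taken from the nets. There are at most $C(mN)^3$ such variables. A union bound with $z=C\log(mN/\alpha)$ proves (13) on the nets.

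Passing to arbitrary class members changes each covariance by at most $CM\varepsilon$, each mean of $h$ by at most $\varepsilon$, and $\|e\|$ by at most $2\varepsilon$. This proves (13).

*Step 2: sample fits are approximate population fits.* Work on the event (13), and fix any $f_i^*\in\mathcal F_i$. Suppose that entity $i$ fits $f$ when the residual is $r=\tilde y-\sum_jg_j$. Put

$$e=f-f_i^*,\qquad h=2r+\gamma(2g_i-f-f_i^*).$$

Then

$$\operatorname{Var}\big(r-\gamma(f-g_i)\big)-\operatorname{Var}\big(r-\gamma(f_i^*-g_i)\big)=-\gamma\langle e,h\rangle .\tag{14}$$

The sample version of (14) is nonpositive by the choice of $f$.

At all times, each $g_j$ is a convex combination of members of $\mathcal F_j$. Hence $h$ is a linear combination of members of $\mathcal A$ whose absolute coefficients sum to at most $2m+6\le5m$, regardless of the number of rounds. By bilinearity and (13), the quantity (14) is at most

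$$\eta_i=Cm\gamma\,(\delta\|e\|+\delta^2).\tag{15}$$

*Step 3: part (i).* Inequality (5) holds with the errors (15), and $\gamma e=\gamma w_i+2d_i$. Using $\gamma\le\lambda\le1$,

$$\frac12\sum_i\eta_i\le Cm^{3/2}\delta(\gamma W+2\Delta)+Cm^2\gamma\delta^2\le\frac{\gamma\lambda}4W^2+\frac12\Delta^2+C'm^3\delta^2$$

for an absolute constant $C'$. The two negative terms in (6) absorb the first two terms on the right. Thus $E'\le(1-\gamma/2)E+C'm^3\delta^2$, and

$$R(u^{(k)})\le R(u^*)+(m+1)^2M^2(1-\gamma/2)^k+2C'm^3\delta^2/\gamma .$$

Finally,

$$\mathbb E(\tilde y-\hat u)^2=R(u^{(k)})+\big((\mathbb E_n-\mathbb E)(\tilde y-u^{(k)})\big)^2,$$

and the last term is at most $Cm^2\delta^2$ by (13). Taking the infimum over $u^*$ proves part (i).

*Step 4: part (ii).* Take the true components as $f_a^*,f_b^*$. Then $\ell$ vanishes on $\mathcal H$, and (8) holds with the additional error (15). By (7), $\gamma\|e_j\|\le(\sqrt{Q_j}+\sqrt{Q_{j-1}})/\sqrt c$, where $c=(t-\rho^2)/2$. So, for a constant $\kappa$ depending only on $\rho$ and $t$,

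$$Q_j\le tQ_{j-1}+2\kappa\delta\big(\sqrt{Q_j}+\sqrt{tQ_{j-1}}\big)+\kappa^2\delta^2 .$$

Completing the squares gives $\sqrt{Q_j}\le\sqrt{tQ_{j-1}}+3\kappa\delta$. Since $Q_0\le16M^2$,

$$\sqrt{Q_K}\le4Mt^{K/2}+\frac{3\kappa\delta}{1-\sqrt t}.$$

Inequality (9) now bounds the variance of $\hat u-\mathbb E(\tilde y\mid x)$ as required. Its mean is $(\mathbb E_n-\mathbb E)(\tilde y-u)$, which is at most $C\delta$ in absolute value by (13). ∎

## REFERENCES

[1] X. Wang, J. Zhang, M. Hong, Y. Yang, and J. Ding, "Parallel assisted learning," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[2] X. Xian, X. Wang, J. Ding, and R. Ghanadan, "Assisted learning: A framework for multi-organization learning," in *Proc. NeurIPS*, 2020.

[3] J. Zhang, Y. Yang, and J. Ding, "Additive-effect assisted learning," arXiv:2405.08235, 2024.

[4] Y. Long, S. Wu, and Y. Xia, "High-dimensional assisted learning for vertically distributed data with blockwise missingness," arXiv:2608.16337, 2026.

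[5] E. Diao, J. Ding, and V. Tarokh, "GAL: Gradient assisted learning for decentralized multi-organization collaborations," in *Proc. NeurIPS*, 2022.

[6] N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, and M. Shi, "Collaborative prediction: Tractable information aggregation via agreement," arXiv:2504.06075, 2025.

[7] M. Kearns, A. Roth, and E. Ryu, "Networked information aggregation via machine learning," arXiv:2507.09683, 2025.

[8] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam, "Optimal rates for agentic networked information aggregation," arXiv:2609.05318, 2026.

[9] X. Li, T. Zhao, R. Arora, H. Liu, and M. Hong, "On faster convergence of cyclic block coordinate descent-type methods for strongly convex minimization," *J. Mach. Learn. Res.*, vol. 18, 2018.

[10] S. Kayalar and H. L. Weinert, "Error bounds for the method of alternating projections," *Math. Control Signals Syst.*, vol. 1, 1988.

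[11] M. Fält and P. Giselsson, "Optimal convergence rates for generalized alternating projections," arXiv:1703.10547, 2017.

[12] L. K. Jones, "A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training," *Ann. Statist.*, vol. 20, 1992.

[13] W. S. Lee, P. L. Bartlett, and R. C. Williamson, "Efficient agnostic learning of neural networks with bounded fan-in," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[14] Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li, "Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls," in *Proc. NeurIPS*, 2017.

[15] D. Garber and A. Kaplan, "Fast stochastic algorithms for low-rank and nonsmooth matrix problems," in *Proc. AISTATS*, 2019.

[16] T. Blumensath, "Sampling and reconstructing signals from a union of linear subspaces," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

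[17] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," in *Proc. NeurIPS*, 2014.

[18] J.-Y. Audibert, "Progressive mixture rules are deviation suboptimal," in *Proc. NeurIPS*, 2007.

[19] D. Dai, P. Rigollet, and T. Zhang, "Deviation optimal learning using greedy Q-aggregation," *Ann. Statist.*, vol. 40, 2012.

[20] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
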